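\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ker}{\mathbf{Ker}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent\emph{Proof}. }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\title{\bf A Sharp Threshold for the Maximal-Solution Test of Stabilizability in Discrete-time Markov Jump Systems with Indefinite Weight Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns discrete-time Markov jump systems with multiplicative noise and indefinite weights. For finitely many modes, Li, Han and Zhang state that mean square stabilizability is equivalent to the existence of a maximal solution of a generalized algebraic Riccati equation. They assume a feasible linear matrix inequality, a kernel condition and exact observability. We keep only feasibility, and we let the chain move in an arbitrary measurable space. Data, gains and solutions are bounded and measurable, and stability is exponential, uniformly in the initial mode. Let $r_e$ be the essential spectral radius of the chain, defined by a Doeblin-type formula. We prove that the equivalence holds for all systems with one-step mean square growth factor at most $g$ if and only if $gr_e<1$. In particular, it holds for every growth factor if the chain is finite or has a bounded transition density with respect to a finite measure.

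The positive part rests on a weak compactness argument, which produces a quadratic obstruction to stabilization. The negative part is a construction that works on any prescribed chain with $gr_e\ge1$. We also show that the controller in the earlier theorem need not stabilize. For stabilizable, well-posed problems we give an exact condition for an optimal stabilizing gain to exist, and a formula for such a gain.
\end{abstract}

\section{Introduction}

Markov jump linear systems model plants whose parameters switch at random, for example after a fault or a change in a communication channel. Their linear quadratic (LQ) theory is built on coupled Riccati equations; see \cite{CFM,DMS} for finitely many modes. Infinitely many modes appear as soon as the mode records an unbounded waiting time or a continuous parameter. Countable chains were treated in \cite{CF,UDM}, and chains on a Borel space in \cite{CFig,XHZD}. The usual pattern is that stabilizability yields a solution of the Riccati equation, and a detectability hypothesis makes this solution stabilizing.

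With indefinite weights, positivity of the cost is replaced by feasibility of a linear matrix inequality (LMI) \cite{AZ,ACZ}. Stabilizable jump systems with finitely many modes were studied from this viewpoint in \cite{LZA,CP}. Singular control weights are handled in continuous time in \cite{SY}, and with regime switching in \cite{WLZ,DWXZ}.

Li, Han and Zhang \cite{LHZ} turned the indefinite Riccati equation into a test for stabilizability. Their Theorem 3 assumes finitely many modes, a solution of the LMI satisfying a kernel condition, and exact observability. It asserts that the system is stabilizable exactly when the equation has a maximal solution, and that the associated pseudo-inverse gain is then optimal and stabilizing. For deterministic systems, the relation between stabilizability and upper bounds for the solutions of a Riccati inequality is classical \cite{Sch}. For It\^o systems without jumps, Sun, Yuan and Zuo \cite{SYZ} recently described the stabilizable states by Riccati equations and semidefinite programming. These results are finite dimensional. To our knowledge, it has not been determined for which chains a maximal solution alone certifies stabilizability.

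We answer this question for bounded measurable data and uniform exponential stabilization. The contributions are as follows.
\begin{itemize}
\item On any mode space, the system is stabilizable and the problem is well posed if and only if a maximal solution exists and the system is \emph{stabilizable at infinity} (Theorem 2). The last condition is automatic when $\gamma r_e<1$, where $\gamma$ is the one-step growth factor of the system and $r_e$ is the essential spectral radius of the chain. Finite chains have $r_e=0$. So the equivalence of \cite{LHZ} needs neither observability nor the kernel condition.
\item The threshold is exact for each individual chain (Theorem 3). Whenever $gr_e\geq1$, some scalar system with $\gamma\le g$ has a maximal solution and is not stabilizable. If $r_e=1$, this happens even with positive weights at every mode.
\item The controller assertion of \cite[Theorem 3]{LHZ} is false as stated (Example 1). Theorem 4 replaces it for all stabilizable, well-posed problems. Under a uniform kernel condition, Theorem 5 decides when the pseudo-inverse gain stabilizes and gives a corrected observability hypothesis.
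\end{itemize}

Section 2 formulates the problem and constructs the maximal solution. Section 3 contains the stabilization theorems, Section 4 gives three examples, and Section 5 concludes.

We use the following notation.\\
$Y'$, $Y^\dagger$, $|Y|$: the transpose, Moore--Penrose inverse and spectral norm of a matrix;\\
$\|Y\|=\sup_\theta|Y_\theta|$: the norm of a matrix function on the mode space $\Theta$;\\
$\HH$: the bounded measurable functions from $\Theta$ to the symmetric $n\times n$ matrices;\\
$1_U$: the indicator of a set $U$;\\
$U_j\downarrow\emptyset$: a decreasing sequence of measurable sets with empty intersection.\\
Relations between functions on $\Theta$ are meant at every mode, and the mode subscript is often dropped.

\section{Preliminaries}

Consider the system
\begin{equation}\label{sys}
x(k+1)=(A_{\theta(k)}+B_{\theta(k)}\omega(k))x(k)+(C_{\theta(k)}+D_{\theta(k)}\omega(k))u(k),
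\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and the cost
\begin{equation}\label{cost}
J=\E\sum_{k=0}^\infty\big[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big].
\end{equation}
Here $\theta(k)$ is a Markov chain on a measurable space $\Theta$, with transition kernel $\rho$ and $k$-step kernel $\rho^k$. The scalars $\omega(k)$ are independent of one another and of the chain, with mean zero and variance $\sigma^2$. The functions $A,B,C,D,Q,R$ are bounded and measurable, and $Q,R$ are symmetric with no sign restriction.

The initial pair $(x(0),\theta(0))=(x,\theta)$ is deterministic. A control $u(k)$ is square integrable and measurable with respect to $\theta(0),\dots,\theta(k),\omega(0),\dots,\omega(k-1)$. We write $z=(x',u')'$, and call a control \emph{admissible} if $\E\sum_k|z(k)|^2<\infty$. A \emph{gain} is a bounded measurable $m\times n$ matrix function $F$, acting by $u(k)=F_{\theta(k)}x(k)$.

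\hd{Definition 1} A gain is \emph{stabilizing} if there are $c>0$ and $\alpha\in(0,1)$ such that its closed loop satisfies $\E|x(k)|^2\le c\alpha^k|x|^2$ for all $k$ and all initial pairs. System (\ref{sys}) is \emph{stabilizable} if such a gain exists.

\hd{Problem 1} Find a stabilizing gain which minimizes (\ref{cost}) over all admissible controls, for every initial pair.

\hd{Definition 2} Problem 1 is \emph{well posed} if there is a constant $c$ with $J\ge-c|x|^2$ for all initial pairs and admissible controls.

\medskip
For a bounded measurable function $P$, put $\cE(P)_\theta=\int P_\eta\,\rho(\theta,d\eta)$. For $P\in\HH$ define
\begin{align*}
\Pi(P)&=[A\ \ C]'\cE(P)[A\ \ C]+\sigma^2[B\ \ D]'\cE(P)[B\ \ D],\\
\cH_0(P)&=\Pi(P)-\diag(P,0),\qquad \cH(P)=\cH_0(P)+\diag(Q,R),\\
M(P)&=C'\cE(P)A+\sigma^2D'\cE(P)B,\\
\Upsilon(P)&=C'\cE(P)C+\sigma^2D'\cE(P)D+R,\qquad K(P)=-\Upsilon(P)^\dagger M(P),\\
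\cL_F(P)&=[I\ \ F']\,\Pi(P)\,[I\ \ F']'.
\end{align*}
The maps $\Pi$ and $\cL_F$ are linear and order preserving. Under a gain $F$ we have $\E[x(k)'P_{\theta(k)}x(k)]=x'\cL_F^k(P)_\theta x$. Hence $F$ is stabilizing exactly when $\|\cL_F^N(I)\|<1$ for some $N$.

The generalized algebraic Riccati equation (GARE), with unknown $P\in\HH$, is
\begin{equation}\label{gare}
\left\{\begin{aligned}
&P=A'\cE(P)A+\sigma^2B'\cE(P)B+Q-M(P)'\Upsilon(P)^\dagger M(P),\\
&\Upsilon(P)\Upsilon(P)^\dagger M(P)=M(P),\qquad \Upsilon(P)\ge0.
\end{aligned}\right.
\end{equation}

\hd{Definition 3} Let $\cS=\{\tilde P\in\HH:\cH(\tilde P)\ge0\}$. A solution $P$ of the GARE is \emph{maximal} if $P\ge\tilde P$ for all $\tilde P\in\cS$.

\hd{Remark 1} For finite $\Theta$, Definition 1 is equivalent to the asymptotic definition in \cite{LHZ}. The set used there consists of those $\tilde P\in\cS$ which satisfy
\begin{equation}\label{ker}
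\Ker\Upsilon(\tilde P)\subseteq\Ker C\cap\Ker D .
\end{equation}
If one such $\tilde P$ exists, then $(1-t)P+t\tilde P$ satisfies (\ref{ker}) for all $P\in\cS$ and $0<t\le1$. The two sets then have the same upper bounds. Thus Definition 3 agrees with the definition in \cite{LHZ} under the hypotheses of that paper.

\medskip
Let $z(k)$ and $\bar z(k)$ be generated by two controls from the same initial pair, with the same chain and noise. Conditioning at each step and summing gives, for $P\in\HH$,
\begin{equation}\label{dyn}
\E[\bar x(N)'P_{\theta(N)}x(N)]-x'P_\theta x=\E\sum_{k<N}\bar z(k)'\cH_0(P)_{\theta(k)}z(k).
\end{equation}
In particular, every admissible control satisfies
\begin{equation}\label{square}
J=x'P_\theta x+\E\sum_{k\ge0}z(k)'\cH(P)_{\theta(k)}z(k).
\end{equation}
The next three lemmas are standard tools.

\hd{Lemma 1 (cf.\ \cite{Alb,ACZ})} Let $H=\left[\begin{smallmatrix}\Lambda&M'\\M&\Upsilon\end{smallmatrix}\right]$ be symmetric. Then $\inf_uz'Hz$ is finite for all $x$ if and only if $\Upsilon\ge0$ and $\Upsilon\Upsilon^\dagger M=M$. In that case
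\[
z'Hz=x'(\Lambda-M'\Upsilon^\dagger M)x+(u+\Upsilon^\dagger Mx)'\Upsilon(u+\Upsilon^\dagger Mx).
\]

It follows that $P$ solves the GARE if and only if $\inf_uz'\cH(P)_\theta z=0$ for all $(x,\theta)$. Every solution belongs to $\cS$ and satisfies
\begin{equation}\label{fact}
z'\cH(P)z=(u-K(P)x)'\Upsilon(P)(u-K(P)x).
\end{equation}

\hd{Lemma 2} Let $F$ be measurable. Suppose that $X\in\HH$, $X\ge0$ and $X\ge\cL_F(X)+\varepsilon(I+F'F)$ for some $\varepsilon>0$. Then $F$ is a stabilizing gain.

\pf The inequality gives $\varepsilon F'F\le X$, so $F$ is bounded. It also gives $X\ge\varepsilon I$ and $\cL_F(X)\le(1-\varepsilon/\|X\|)X$. Hence $\varepsilon\cL_F^k(I)\le(1-\varepsilon/\|X\|)^kX$.\epf

Let $K$ be a gain, and let $\Xi$ be a measurable function whose values are orthogonal projections of $\mathbb R^m$. For $X\ge0$ in $\HH$, define $\cR(X)\in\HH$ by
\begin{equation}\label{aux}
x'\cR(X)x=\min\{z'(I+\Pi(X))z:\ u-Kx\in\mathrm{Im}\,\Xi\}.
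\end{equation}
The unique minimizer is $u=\Phi(X)x$, where
\begin{equation}\label{Phi}
\Phi(X)=K-(\Xi\hat\Upsilon\Xi)^\dagger(\hat\Upsilon K+M(X)),\qquad \hat\Upsilon=I+\Upsilon(X)-R\ge I .
\end{equation}

\hd{Lemma 3} The following are equivalent:
\begin{itemize}
\item[(i)] some stabilizing gain $F$ satisfies $\Xi(F-K)=F-K$;
\item[(ii)] the nondecreasing sequence $X_j=\cR^j(0)$ is bounded in norm;
\item[(iii)] $G=\cR(G)$ has a solution $G\ge0$ in $\HH$.
\end{itemize}
In this case $F=\Phi(G)$ satisfies (i).

\pf The map $\cR$ is order preserving and $X_1\ge0$, so $X_j$ is nondecreasing. Under (i), induction gives $X_j\le\sum_k\cL_F^k(I+F'F)$, which proves (ii). Under (ii), $X_j$ converges pointwise to some $G\in\HH$, and $\Pi(X_j)\to\Pi(G)$ pointwise. At each mode, $\Xi\hat\Upsilon\Xi\ge\Xi$ has the fixed range $\mathrm{Im}\,\Xi$. So (\ref{Phi}) and (\ref{aux}) pass to the limit, which proves (iii). Under (iii), $F=\Phi(G)$ satisfies $G=\cL_F(G)+I+F'F$, and Lemma 2 gives (i).\epf

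For finitely many modes, results of the following type are known \cite{LZA,CP}. We need a version for arbitrary $\Theta$ and singular $\Upsilon$. The proof uses the regularization device of \cite{AZ}.

\hd{Theorem 1} Let (\ref{sys}) be stabilizable. The following are equivalent: Problem 1 is well posed; $\cS\ne\emptyset$; the GARE has a maximal solution $P$. In this case the infimum of $J$ is $x'P_\theta x$, both over admissible controls and over stabilizing gains.

\pf A solution of the GARE lies in $\cS$, and $\cS\neq\emptyset$ implies well-posedness by (\ref{square}). Assume now that $J\ge-c|x|^2$.

Fix a stabilizing gain $\bar F$. For $\varepsilon>0$ put $J^\varepsilon=J+\varepsilon\E\sum_k|z(k)|^2$, and let $x'P^{\varepsilon,0}_\theta x$ be the $J^\varepsilon$-cost of $\bar F$. Define recursively
\begin{equation}\label{rec}
x'P^{\varepsilon,j+1}x=\inf_u z'\big(\diag(Q,R)+\varepsilon I+\Pi(P^{\varepsilon,j})\big)z .
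\end{equation}
We claim that $P^{\varepsilon,j}\in\HH$, and that it represents the $J^\varepsilon$-cost of a policy which uses $j$ successive gains and then $\bar F$. Suppose this holds for $j$. The form on the right of (\ref{rec}) is the cost of applying $u$ and then following that policy. This control is admissible, so the form is at least $-c|x|^2+\varepsilon|u|^2$. Taking $x=0$ gives $\Upsilon(P^{\varepsilon,j})+\varepsilon I\ge\varepsilon I$. The minimizer in (\ref{rec}) is therefore given by a bounded gain, which proves the claim for $j+1$.

In particular $P^{\varepsilon,j}\ge-cI$. Choosing $u=\bar Fx$ shows that $P^{\varepsilon,1}\le P^{\varepsilon,0}$. By monotonicity of (\ref{rec}), $P^{\varepsilon,j}$ decreases as $j$ increases and as $\varepsilon$ decreases. Let $P^\varepsilon=\lim_jP^{\varepsilon,j}$ and $P=\lim_{\varepsilon\downarrow0}P^\varepsilon$, pointwise. These functions belong to $\HH$. Decreasing limits commute with $\cE$ and with $\inf_u$, so
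\[
\inf_uz'(\cH(P^\varepsilon)+\varepsilon I)z=0,\qquad \inf_uz'\cH(P)z=0 .
\]
Thus $P$ solves the GARE.

The first infimum is attained at $u=F^\varepsilon x$, where $F^\varepsilon=-(\Upsilon(P^\varepsilon)+\varepsilon I)^{-1}M(P^\varepsilon)$. Since $\cH(P)\ge0$, the function $X=P^\varepsilon-P\ge0$ satisfies the hypothesis of Lemma 2 with $F=F^\varepsilon$. So $F^\varepsilon$ is stabilizing, and by (\ref{square}) its cost $J$ is at most $x'P^\varepsilon_\theta x$. On the other hand, (\ref{square}) gives $J\ge x'\tilde P_\theta x$ for every admissible control and every $\tilde P\in\cS$, including $\tilde P=P$. Letting $\varepsilon\downarrow0$ proves maximality and the formula for the infimum.\epf

\section{Main Result}

We now ask when a maximal solution implies stabilizability. The answer involves one number attached to the chain and one attached to the coefficients.

\hd{Definition 4} Put
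\begin{equation}\label{re}
\beta_N=\sup_{U_j\downarrow\emptyset}\ \lim_{j\to\infty}\ \sup_{\theta}\rho^N(\theta,U_j),\qquad r_e=\inf_{N\ge1}\beta_N^{1/N}\in[0,1].
\end{equation}
The \emph{one-step growth factor} of (\ref{sys}) is $\gamma=\inf_F\|\cL_F(I)\|$, the infimum being over all gains. In particular $\gamma\le\|A'A+\sigma^2B'B\|$.

\hd{Remark 2} Quantities of this kind were studied by Wu \cite{Wu} and Hennion \cite{Hen}. For a probability measure $\nu$, let $\Delta_{N,\nu}=\limsup_{\nu(U)\to0}\sup_\theta\rho^N(\theta,U)$. If the $\sigma$-field is countably generated, the essential spectral radius of $\cE$ on bounded measurable functions is $\inf_{N,\nu}\Delta_{N,\nu}^{1/N}$ \cite[Theorem III.3]{Hen}.

This number is $r_e$, because $\beta_N=\inf_\nu\Delta_{N,\nu}$. The inequality ``$\le$'' is clear. If all $\Delta_{N,\nu}$ exceed $b$, choose $\theta_i,V_i$ recursively with $\rho^N(\theta_i,V_i)>b$ and $\rho^N(\theta_j,V_i)\le2^{-i}$ for $j<i$. The set $Z=\limsup_iV_i$ is null for every $\rho^N(\theta_j,\cdot)$. So the sets $U_j=\bigcup_{i\ge j}V_i\setminus Z$ show that $\beta_N\ge b$.

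Consequently, $r_e<1$ is exactly Doeblin's condition. Moreover, $r_e=0$ if, for some $N$, all $\rho^N(\theta,\cdot)$ are bounded above by one finite measure. This covers finite chains and independent identically distributed modes. The proofs below use only (\ref{re}).

\hd{Definition 5} A gain $F$ is \emph{stabilizing at infinity} if there are $N\ge1$ and $\alpha<1$ such that
\begin{equation}\label{inf}
\lim_{j\to\infty}\|\cL_F^N(1_{U_j}I)\|\le\alpha\qquad\text{whenever }U_j\downarrow\emptyset .
\end{equation}
The system is \emph{stabilizable at infinity} if such a gain exists.

\medskip
Condition (\ref{inf}) restricts only the part of $\E|x(N)|^2$ carried by a vanishing family of modes. It does not involve the weights.

\hd{Lemma 4} A gain $F$ is stabilizing at infinity if it is stabilizing, or if $\|\cL_F(I)\|\,r_e<1$.

\pf The first case follows from $\cL_F^N(1_UI)\le\cL_F^N(I)$. For the second, $\cL_F(fI)=\cE(f)\cL_F(I)$ for scalar $f$. By induction, $\cL_F^N(1_UI)\le\|\cL_F(I)\|^N\rho^N(\cdot,U)I$. Choose $N$ with $\|\cL_F(I)\|^N\beta_N<1$.\epf

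Call $Y\in\HH$ an \emph{obstruction} if $Y\ge0$, $Y\ne0$ and $\cH_0(Y)\ge0$. By (\ref{dyn}), an obstruction satisfies
\begin{equation}\label{obs}
x'Y_\theta x\le\|Y\|\,\E|x(N)|^2
\end{equation}
for every control and every $N$. It plays the role of an unstable uncontrollable eigenvector. The next lemma is analogous to the reduction of stabilizability to a finite-dimensional unstable part \cite{Tri}, although no decomposition of the system is used.

\hd{Lemma 5} If (\ref{sys}) is stabilizable at infinity and has no obstruction, then it is stabilizable.

\pf Suppose it is not stabilizable. Apply Lemma 3 with $K=0$ and $\Xi=I$. Then $\|X_j\|\uparrow\infty$, and (\ref{aux}) gives $I+\Pi(X_j)\ge\diag(X_{j+1},0)\ge\diag(X_j,0)$. For $j\geq1$ put $\varepsilon_j=1/\|X_j\|$ and $Y_j=\varepsilon_jX_j$. Then
\begin{equation}\label{approx}
Y_j\ge0,\qquad\|Y_j\|=1,\qquad\cH_0(Y_j)\ge-\varepsilon_jI,\qquad\varepsilon_j\downarrow0 .
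\end{equation}

We first show that $Y_j\to0$ at every mode. Otherwise, along a subsequence, the values of $Y_j$ at some $\theta_0$ converge to a nonzero matrix. Put $\mu=\sum_{k\ge0}2^{-k-1}\rho^k(\theta_0,\cdot)$. A further subsequence converges weakly in $L^2(\mu)$. By Mazur's lemma and another passage to a subsequence, there is a $\mu$-almost everywhere convergent sequence $Z_j$, where $Z_j$ is a convex combination of terms of that subsequence with index at least $j$. Note that $0\le Z_j\le I$ and $\cH_0(Z_j)\ge-\varepsilon_jI$.

Let $\Theta_0$ be the measurable set on which $Z_j$ converges, and put
\[
\Theta_1=\{\theta:\rho^k(\theta,\Theta_0)=1\text{ for all }k\ge0\}.
\]
Then $\theta_0\in\Theta_1\subseteq\Theta_0$. By the Chapman--Kolmogorov equation, $\rho(\theta,\Theta_1)=1$ for $\theta\in\Theta_1$. Set $Y=\lim_jZ_j$ on $\Theta_1$ and $Y=0$ elsewhere. On $\Theta_1$, bounded convergence gives $\cH_0(Y)\ge0$. Outside $\Theta_1$ we have $\cH_0(Y)=\Pi(Y)\ge0$. Since $Y_{\theta_0}\ne0$, $Y$ is an obstruction, contrary to the hypothesis. So $Y_j\to0$ pointwise.

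Now take $F,N,\alpha$ as in (\ref{inf}). From (\ref{approx}) we get $Y_j\le\cL_F(Y_j)+\varepsilon_j(I+F'F)$. Iterating gives $Y_j\le\cL_F^N(Y_j)+c\varepsilon_jI$, with $c$ independent of $j$. For $\delta>0$, let $U_j$ be the set of modes at which $\sup_{i\ge j}|Y_i|>\delta$. Then $U_j\downarrow\emptyset$ and $Y_j\le\delta I+1_{U_j}I$. Therefore
\[
1=\|Y_j\|\le\delta\|\cL_F^N(I)\|+\|\cL_F^N(1_{U_j}I)\|+c\varepsilon_j .
\]
Letting $j\to\infty$ and then $\delta\to0$ gives $1\le\alpha$, a contradiction.\epf

\hd{Theorem 2} For an arbitrary chain, the following are equivalent:
\begin{itemize}
\item[(i)] the system is stabilizable and Problem 1 is well posed;
\item[(ii)] the system is stabilizable at infinity and the GARE has a maximal solution;
\item[(iii)] the system is stabilizable at infinity, $\cS\ne\emptyset$, and $\sup_{\tilde P\in\cS}\mathrm{tr}\,\tilde P_\theta<\infty$ for each $\theta$;
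\item[(iv)] the system is stabilizable at infinity, $\cS\ne\emptyset$, and $\inf_{N,u}\E|x(N)|^2=0$ for each initial pair.
\end{itemize}
If $\gamma r_e<1$, in particular if $\Theta$ is finite, stabilizability at infinity holds automatically.

\pf By Theorem 1 and Lemma 4, (i) implies (ii) and (iv). Clearly (ii) implies (iii). If $Y$ is an obstruction and $\tilde P\in\cS$, then $\tilde P+tY\in\cS$ for all $t\ge0$. So (iii) excludes obstructions, and by (\ref{obs}) so does (iv). In either case Lemma 5 gives stabilizability, and Theorem 1 gives (i). The last assertion follows from Lemma 4.\epf

By (iv), when $\gamma r_e<1$ it makes no difference whether stabilizability is understood as in Definition 1 or in the asymptotic sense of \cite{LHZ}. We next show that no chain admits a larger threshold.

\hd{Theorem 3} Fix a chain and a number $g>0$. The equivalence
\begin{equation}\label{equiv}
\text{system (\ref{sys}) is stabilizable}\quad\Longleftrightarrow\quad\text{the GARE has a maximal solution}
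\end{equation}
holds for all bounded measurable data with $\gamma\le g$ and $\cS\ne\emptyset$ if and only if $gr_e<1$.

If $gr_e\ge1$, there is a measurable $a:\Theta\to[0,g)$ such that the scalar system
\begin{equation}\label{scalar}
A=\sqrt a,\qquad B=C=D=0,\qquad Q=1-a,\qquad R=1
\end{equation}
has the maximal solution $P=1$ and is not stabilizable.

\pf (Sufficiency) This follows from Theorems 1 and 2.

(Necessity) Let $gr_e\ge1$. Then $g\ge1$ and $\beta_N\ge g^{-N}$ for all $N$. We use a gliding hump construction. It places stable subsystems, ever closer to instability, on disjoint sets of modes, with very little probability of passing from an earlier set to a later one. Let $p_N(\theta,U)$ be the probability that the chain started at $\theta$ lies in $U$ at all times $0,\dots,N$.

\emph{Step 1. There are sets $U_l\downarrow\emptyset$ and modes $\theta_N$ such that}
\begin{equation}\label{stay}
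p_N(\theta_N,U_l)>\tfrac12g^{-N}\qquad\text{for all }N\ge l\ge1 .
\end{equation}
Fix $N$. By (\ref{re}), there are $V_i\downarrow\emptyset$ and modes $\theta_{N,i}$ with $\rho^N(\theta_{N,i},V_i)>\frac34g^{-N}$ for all $i$. Put $\delta=g^{-N}/(4N+4)$ and
\[
V_{N,i}=\Big\{\eta:\max_{0\le k\le N}\rho^k(\eta,V_i)>\delta\Big\}.
\]
These sets decrease to $\emptyset$ as $i\to\infty$. For each $k\le N$, the Markov property bounds the probability of $\{\theta(k)\notin V_{N,i},\ \theta(N)\in V_i\}$ by $\delta$. Hence $p_N(\theta_{N,i},V_{N,i})>\frac12g^{-N}$.

Let $\mu$ be a convex combination, with positive coefficients, of the countably many measures $\rho^k(\theta_{N,i},\cdot)$, where $k\ge0$ and $N,i\ge1$. Choose $i(N)$ with $\mu(V_{N,i(N)})\le2^{-N}$. The set $Z=\limsup_NV_{N,i(N)}$ is $\mu$-null, so the chain started at any $\theta_{N,i}$ almost surely avoids it. Now take $\theta_N=\theta_{N,i(N)}$ and $U_l=\bigcup_{N\ge l}V_{N,i(N)}\setminus Z$.

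\emph{Step 2. One subsystem.} Fix $l\ge1$ and $b>1$, and choose $N\ge l$ with $b(1-1/b)^N\le\frac14$. The functions $1_{U_j}+\rho(\cdot,U_j)$ tend to zero pointwise. Apply Egorov's theorem for the finite measure $\sum_{k=0}^N\rho^k(\theta_N,\cdot)$, and remove from $U_l$ an exceptional set of measure less than $\frac14g^{-N}$. By (\ref{stay}), the remaining set $\Gamma\subseteq U_l$ satisfies
\begin{equation}\label{egorov}
p_N(\theta_N,\Gamma)>\tfrac14g^{-N},\qquad\lim_{j\to\infty}\ \sup_{\theta\in\Gamma}\big[1_{U_j}(\theta)+\rho(\theta,U_j)\big]=0 .
\end{equation}
Put $Tf=1_\Gamma\cE(1_\Gamma f)$ and $h_c=\sum_{k\ge0}c^kT^k1_\Gamma$ for $c\ge0$. Note that $T^k1_\Gamma=p_k(\cdot,\Gamma)$. If $\|h_c\|\le b$, then $cTh_c=h_c-1_\Gamma\le(1-1/b)h_c$, and so
\begin{equation}\label{geom}
\|c^kT^k1_\Gamma\|\le b(1-1/b)^k\qquad(k\ge0).
\end{equation}
By (\ref{egorov}) and the choice of $N$, it follows that $\|h_g\|>b$.

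The function $c\mapsto\|h_c\|\in[1,\infty]$ is nondecreasing and left continuous, and it is at most $1/(1-c)$ for $c<1$. So there is a largest $c$ with $\|h_c\|\le b$, and $0<c<g$. By (\ref{geom}), the series converges uniformly for parameters near this $c$. Hence the function is continuous there, and $\|h_c\|=b$.

\emph{Step 3. Assembly.} For $i\ge1$ define, in advance,
\[
b_i=i+1,\qquad w_i=gb_i\Big(1+\sum_{j<i}w_j\Big),\qquad\varepsilon_i=\frac{2^{-i-1}}{w_i}.
\]
Suppose that $\Gamma_1,\dots,\Gamma_{j-1}$ have been chosen. By (\ref{egorov}), for large $l$ the set $U_l$ misses their union, and $\rho(\cdot,U_l)\le\varepsilon_j$ on that union. Apply Step 2 with this $l$ and $b=b_j$, and denote its output by $\Gamma_j,T_j,c_j,h^j$. The sets $\Gamma_j$ are disjoint, $\|h^j\|=b_j$, and
\begin{equation}\label{small}
\rho(\theta,\Gamma_j)\le\varepsilon_j\qquad(\theta\in\Gamma_i,\ i<j).
\end{equation}
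Let $a=\sum_jc_j1_{\Gamma_j}$ and consider (\ref{scalar}). Every gain has $\cL_F=a\cE$, so $\gamma\le g$. Also $\sum_k\cL_F^k(1)\ge h^j$ for every $j$. This sum is therefore unbounded, and the system is not stabilizable.

\emph{Step 4. Maximality.} The GARE reads $P=a\cE(P)+1-a$, and $P=1$ solves it. Let $\tilde P\in\cS$ and $y=\max(\tilde P-1,0)$. Then $y$ is bounded and $0\le y\le a\cE(y)$, so $y$ vanishes outside $\bigcup_j\Gamma_j$. Put $y_j=\sup_{\Gamma_j}y$ and $s=\sum_j\varepsilon_jy_j<\infty$. By (\ref{small}),
\[
1_{\Gamma_i}y\le c_iT_i(1_{\Gamma_i}y)+g\Big(s+\sum_{j<i}y_j\Big)1_{\Gamma_i}.
\]
Iterate this inequality. The remainder tends to zero by (\ref{geom}), so $y_i\le gb_i(s+\sum_{j<i}y_j)$. By induction $y_i\le w_is$. Hence $s\le s\sum_i\varepsilon_iw_i=s/2$, which forces $s=0$ and $y=0$. Thus $\tilde P\le1$, and $P=1$ is maximal.\epf

\hd{Remark 3} It follows that (\ref{equiv}) holds for all data with $\cS\ne\emptyset$ exactly when $r_e=0$. It holds for all such data with $\gamma\le1$ exactly when the chain satisfies Doeblin's condition. If that condition fails, take $g=1$ in Theorem 3. Then $Q>0$ and $R>0$ at every mode, and $\tilde P=0$ lies in $\cS$ and satisfies (\ref{ker}). So on these chains even exact observability and the kernel condition do not restore (\ref{equiv}).

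\medskip
We turn to the controller. The idea of using the freedom in $\Ker\Upsilon(P)$ to stabilize comes from the static stabilizing solutions of Sun and Yong \cite{SY}.

\hd{Theorem 4} Suppose that the equivalent conditions of Theorem 2 hold, and let $P$ be the maximal solution. Put $K=K(P)$ and $\Xi=I-\Upsilon(P)^\dagger\Upsilon(P)$. Problem 1 has a solution if and only if $K$ is bounded and the equation $G=\cR(G)$, defined by (\ref{aux}), has a solution $G\ge0$ in $\HH$. In this case an optimal stabilizing controller and the optimal cost are
\[
u^*(k)=\Phi(G)_{\theta(k)}x(k),\qquad J^*=x'P_\theta x .
\]

\pf By Theorem 1, (\ref{square}) and (\ref{fact}), a stabilizing gain $F$ is optimal for every initial pair if and only if $\Upsilon(P)(F-K)=0$. For necessity, it suffices to look at the term $k=0$ in (\ref{square}). This condition is equivalent to $\Xi(F-K)=F-K$. It implies that $K=\Upsilon(P)^\dagger\Upsilon(P)F$ is bounded. Lemma 3 completes the proof.\epf

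It remains to decide when $K(P)$ itself stabilizes, as asserted in \cite{LHZ}. Call $\tilde P\in\cS$ \emph{regular} if it satisfies (\ref{ker}) and $\Upsilon(\tilde P)^\dagger$ is bounded. For finite $\Theta$ this is just (\ref{ker}). Part (i) below is a stochastic counterpart of Willems' condition on the gap between extremal solutions \cite{Wil}.

\hd{Theorem 5} Let $\tilde P\in\cS$ be regular. Put $\tilde F=K(\tilde P)$ and $\hat Q=[I\ \ \tilde F']\,\cH(\tilde P)\,[I\ \ \tilde F']'$.
\begin{itemize}
\item[(i)] Let the system be stabilizable, with maximal solution $P$. Then $K(P)$ solves Problem 1 if and only if there are $P^1,P^2\in\cS$ and $\delta>0$ with $P^1-P^2\ge\delta I$.
\item[(ii)] Suppose that $\tilde F$ is stabilizing at infinity, as is always the case when $r_e=0$. Suppose also that the closed loop of $\tilde F$ is exactly observable through $\hat Q$: for each initial pair with $x\ne0$, there is $k$ with $x'\cL_{\tilde F}^k(\hat Q)_\theta x>0$. Then the system is stabilizable if and only if the GARE has a solution $P\ge\tilde P$. Such a solution is unique and maximal, and $K(P)$ solves Problem 1.
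\end{itemize}

\pf If $P\ge\tilde P$, then $\Upsilon(P)\ge\Upsilon(\tilde P)$, and by (\ref{ker}) these matrices have the same kernel. So $\Upsilon(P)^\dagger$ and $K(P)$ are bounded. Suppose moreover that $P$ solves the GARE and $K(P)$ is stabilizing. By (\ref{square}) and (\ref{fact}), $K(P)$ is then optimal with cost $x'P_\theta x$, and $P$ is maximal. Thus only stability has to be examined.

Regularity also gives $C'C+\sigma^2D'D\le\kappa\Upsilon(\tilde P)$ for some $\kappa>0$. Hence, for $Y\ge0$, $t>0$, $z=(x',u')'$ and $\bar z=(x',v')'$,
\begin{equation}\label{young}
z'\Pi(Y)z\le(1+t)\bar z'\Pi(Y)\bar z+(1+1/t)\kappa\|Y\|\,(u-v)'\Upsilon(\tilde P)(u-v).
\end{equation}

(i) (Sufficiency) Put $F=K(P)$, $X=P-P^2\ge\delta I$ and $V=\cH(P^2)\ge0$. Let $z(k)$ be the trajectory of $F$. Then $\cH(P)z(k)=0$, that is, $\cH_0(X)z(k)=-Vz(k)$. For any second trajectory $\bar z(k)$ from the same initial pair, (\ref{dyn}) gives
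\begin{equation}\label{pair}
v_0:=x'X_\theta x=\E\sum_{k<N}\bar z(k)'Vz(k)+\E[\bar x(N)'Xx(N)].
\end{equation}
For $\bar z=z$, write this identity as $v_0=e_N+v_N$. Both terms are nonnegative.

Now let $\bar z$ be generated by a stabilizing gain. Since $X\ge\delta I$, there are $c\ge1$ and $N\geq1$, independent of the initial pair, with $\E\sum_k\bar z(k)'V\bar z(k)\le cv_0$ and $\E[\bar x(N)'X\bar x(N)]\le v_0/4$. The Cauchy--Schwarz inequality in (\ref{pair}) gives $v_0\le\sqrt{cv_0e_N}+v_0/2$. Hence $e_N\ge v_0/(4c)$, which means that $\cL_F^N(X)\le(1-\frac1{4c})X$. So $F$ is stabilizing.

(Necessity) Let $F=K(P)$ be stabilizing. Put $G=\sum_k\cL_F^k(I)\ge I$, so that $\cL_F(G)=G-I$. Apply (\ref{young}) with $Y=G$, $v=Fx$ and $t=1/\|G\|$. Since $(1+t)(G-I)\le G$ and $\Upsilon(\tilde P)\le\Upsilon(P)$, (\ref{fact}) yields $\cH_0(G)\le c\,\cH(P)$ for some $c>0$. Take $P^1=P$ and $P^2=P-G/c$.

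(ii) Necessity follows from Theorem 1. Conversely, let $P\ge\tilde P$ solve the GARE, and put $F=K(P)$ and $X=P-\tilde P$. Lemma 1 gives
\begin{equation}\label{lyap}
X-\cL_F(X)=\hat Q+W,\qquad W=(F-\tilde F)'\Upsilon(\tilde P)(F-\tilde F)\ge0 .
\end{equation}
Suppose that $\lambda=\lim_k\|\cL_F^k(I)\|^{1/k}\ge1$. The classical Krein--Rutman argument gives a positive linear functional $\varphi$ on $\HH$ with $\varphi(I)=1$ and $\varphi\circ\cL_F=\lambda\varphi$. We recall it. For $t>\lambda$ put $G_t(Y)=\sum_kt^{-k}\cL_F^k(Y)$, so that $G_t\cL_F=\cL_FG_t=t(G_t-\mathrm{id})$. As in Lemma 2, $\lambda\le t(1-1/\|G_t(I)\|)$, and so $\|G_t(I)\|\to\infty$ as $t\downarrow\lambda$. Choose unit vectors $x_t$ and modes $\theta_t$ with $s_t=x_t'G_t(I)_{\theta_t}x_t\to\infty$. Any weak$^*$ cluster point of the functionals $Y\mapsto x_t'G_t(Y)_{\theta_t}x_t/s_t$ has the required properties.

Applying $\varphi$ to (\ref{lyap}) gives $\varphi(\hat Q)=\varphi(W)=0$. Use (\ref{young}) with $(u,v)=(Fx,\tilde Fx)$ and with $(u,v)=(\tilde Fx,Fx)$, apply $\varphi$, and let $t\downarrow0$. This shows that $\varphi\circ\cL_{\tilde F}=\varphi\circ\cL_F=\lambda\varphi$.

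For small $\tau>0$, the series $O=\sum_k\tau^k\cL_{\tilde F}^k(\hat Q)$ converges in $\HH$, and $\varphi(O)=0$. By observability, $O_\theta>0$ at every mode. Hence the sets $U_j=\{\theta:\lambda_{\min}(O_\theta)<1/j\}$ decrease to $\emptyset$, and $I\le jO+1_{U_j}I$. For every $N$ and $j$ we obtain
\[
1\le\lambda^N\varphi(1_{U_j}I)=\varphi\big(\cL_{\tilde F}^N(1_{U_j}I)\big)\le\|\cL_{\tilde F}^N(1_{U_j}I)\| .
\]
This contradicts (\ref{inf}) for $\tilde F$. So $\lambda<1$ and $F$ is stabilizing. Then $P$ is maximal, and hence unique.\epf

\hd{Remark 4} In \cite{LHZ}, observability is imposed on the uncontrolled system through the upper left block $\tilde Q$ of $\cH(\tilde P)$. Because $\cH(\tilde P)$ has off-diagonal blocks, this property need not pass to the optimal closed loop. Theorem 5(ii) uses the Schur complement $\hat Q$ and the closed loop of $\tilde F$ instead. By Remark 3, its condition at infinity cannot be omitted.

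\section{Numerical examples}

\hd{Example 1} Take one mode and $A=\frac12$, $C=1$, $B=D=0$, $Q=-\frac14$, $R=1$. Then
\[
\cH(p)=\begin{bmatrix}-(3p+1)/4&p/2\\p/2&1+p\end{bmatrix},\qquad\det\cH(p)=-\Big(p+\frac12\Big)^2 .
\]
So $\cS=\{-\frac12\}$, with $\Upsilon=\frac12$ and $\tilde Q=\frac18$. All hypotheses of \cite[Theorem 3]{LHZ} hold, the system is stabilizable, and $P=-\frac12$ is the maximal solution. However, $K(P)=\frac12$ gives $x(k+1)=x(k)$. The stabilizing gains are $F\in(-\frac32,\frac12)$, with cost $-x^2(2F+1)/(2F+3)$. The infimum $-x^2/2$ is not attained. This agrees with Theorem 5, since $\cS$ is a single point and $\hat Q=0$.

\medskip
In the next two examples $\Theta=\{0,1,2,\dots\}$. The chain moves from $s$ to $s+1$ with probability $\frac14$, and to $0$ otherwise. After $N$ steps it is at $s+N$ with probability $4^{-N}$, and otherwise below $N$. Hence $\beta_N=4^{-N}$ and $r_e=\frac14$, so the threshold is $g=4$.

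\hd{Example 2} Let $\sigma=1$, $A=1$ and $D=R=0$, and put
\[
(B_0,C_0,Q_0)=(0,1,-1),\qquad(B_s,C_s,Q_s)=(1,0,3)\quad(s\ge1).
\]
Then $\gamma=2$. Since $\cE(Q)=0$, the function $P=Q$ satisfies $\cH(P)=0$ and solves the GARE. Let $p\in\cS$. Testing at mode $0$ with $z=(1,-1)'$ gives $p_0\le-1$. Then $p_s\le\frac12p_{s+1}+\frac32$ for $s\ge1$, and boundedness gives $p_s\le3$. So $P$ is maximal, and Theorem 2 shows that the system is stabilizable.

No element of $\cS$ satisfies (\ref{ker}), because $0\le\Upsilon(p)\le\Upsilon(P)=0$. The gain $K(P)=0$ does not stabilize, since $\cL_0(Y)\ge Y$ for $Y=(1,3,3,\dots)$. In Theorem 4 we have $\Xi=1$, and a solution is $G_0=(3+\sqrt{57})/6$, $G_s=2+3G_0$ for $s\ge1$. The resulting optimal stabilizing gain is $F_0=1-G_0\approx-0.758$, with $F_s=0$ for $s\ge1$.

\hd{Example 3} Let $g>4$ and consider (\ref{scalar}) with $a_0=0$. For $s\ge1$, choose $a_s\in\{1,g\}$ in alternating blocks, so long that $\pi_N=\prod_{s=1}^N(a_s/4)$ has lower limit $0$ and upper limit $\infty$. If $y$ is bounded and $0\le y\le a\cE(y)$, then $y_0=0$ and $y_s\le\|y\|\pi_N/\pi_{s-1}$ for all $N\ge s\geq1$. So $y=0$, and $P=1$ is maximal, as in Step 4 of the proof of Theorem 3. Yet $\E|x(N)|^2\ge\pi_N$ from the initial pair $(1,1)$. On this chain, therefore, a maximal solution above the threshold does not even guarantee asymptotic stabilizability.

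\section{Conclusions}

For bounded measurable data with a feasible LMI, a maximal solution of the indefinite GARE characterizes uniform exponential mean square stabilizability throughout the class $\gamma\le g$ exactly when $gr_e<1$. No observability or kernel condition is needed. On an arbitrary chain, the exact additional requirement is stabilizability at infinity. Attainment of the optimal cost is a separate matter, settled for stabilizable, well-posed problems by Theorem 4. The counterexamples in Theorem 3 use measurable coefficients. We have not determined whether the threshold can be exceeded for continuous coefficients and a Feller chain on a compact space.

\end{document}
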